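# Distributed Constrained Online Learning with Constant Regret and Optimal Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents selects actions in continuous time. Each agent observes only its own convex cost and constraints, which vary arbitrarily, but is evaluated on those of the whole network. Paternain, Lee, Zavlanos and Ribeiro state bounds of order $\sqrt T$ for the resulting global regret and fit. We make the regret of every agent constant and determine the optimal order of the fit, without letting slack offset violations. The answer depends on the speed $v(t)$ at which actions may move and on their dimension $n$. A saddle point controller in which neighbors exchange only actions achieves fit and disagreement $O(1+\int_1^T dt/(t\,v(t)))$, with constants independent of $n$. Speed of order $\log^2 t$ therefore keeps regret, fit and disagreement all bounded. A second controller achieves, at constant speed, bounded fit for $n\le3$ and fit $O((\log T)^{(n-3)/(n+1)})$ for $n\ge4$. Lower bounds show that both controllers are optimal in their respective settings, for every nondecreasing speed limit.

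## I. Introduction

Robot teams, sensor networks and communication systems often have to agree on a decision whose cost and constraints are scattered among their members. When these data are convex and fixed, saddle point dynamics solve the problem through local exchanges. When they change unpredictably, a strategy is judged by two quantities. *Regret* is its excess cost over the best fixed feasible action in hindsight. *Fit* is its accumulated constraint violation.

In continuous time, a centralized saddle point controller achieves constant regret and $O(\sqrt T)$ fit [2]. Networks were considered in [3] and by Paternain, Lee, Zavlanos and Ribeiro [1], whose formulation we adopt. They evaluate the trajectory of each agent on the costs and constraints of all agents and state $O(\sqrt T)$ bounds for both measures (see Remark 1). They also note that disagreement prevents them from obtaining constant bounds. Yu, Li, Li and Xie [4] obtain constant regret and $O(\sqrt T)$ fit for coupled constraints, with each cost evaluated at its owner's action.

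The discrete time problem is different, since regret of order $\sqrt T$ is unavoidable there. It is studied over networks in [5], [6]. For one learner with $O(\sqrt T)$ regret, known violation bounds include $O(\sqrt T\log T)$ in any dimension [7], $O(\sqrt T)$ in fixed dimension [8], and $O(T^{1/3})$ in the plane [9].

Continuous time guarantees improve as the gain is raised, so they should be stated together with the speed they require. The velocity in [1] scales with multipliers that the energy argument bounds by $O(\sqrt t)$. We impose an explicit limit $\|\dot x_i(t)\|\le v(t)$ and define
$$
J_q(T)=\left(\int_0^T\frac{dt}{(1+t)\,v(t)^q}\right)^{1/q},\qquad q_n=\frac{n+1}{n-3}\quad(n\ge4).
$$
Among strategies with constant regret, the best worst-case fit is as follows, up to additive and multiplicative constants (Theorems 1–3).

| Setting | Speed limit $v(t)$ | Constant speed |
|---|---|---|
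| $n\le3$ | bounded | bounded |
| fixed $n\ge4$ | $J_{q_n}(T)$ | $(\log T)^{(n-3)/(n+1)}$ |
| constants independent of $n$ | $J_1(T)$ | $\log T$ |

The last row is attained by exchanging only actions, as in [1]. The first two rows use an exchange of $n+1$ numbers between neighbors and $O(\log T)$ network-wide broadcasts. The lower bounds hold even for centralized strategies with regret $O(T^\alpha)$, $\alpha<1$.

Several ingredients come from earlier work. Our multiplicative dual update is a continuous time form of the exponential potential of Sinha and Vaze [7]. Sign-based coupling is used in [4], [10]. The second controller combines the classical center of gravity method with a mixture over learning rates, as in [11]. Lemma 3 extends a planar $3/2$-power estimate of [9] to all dimensions and adds a weight for thin bodies. Forcing a learner to visit nearby minimizers in geometrically growing phases is used in [8] for a planar movement lower bound.

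Section II formulates the problem and Section III presents the controllers. Section IV proves feasibility and optimality, Section V constructs worst-case environments, and Section VI concludes.

## II. Online Learning in Networks with Limited Speed

There are $N$ agents on an undirected graph with edge set $\mathcal E$ and neighborhoods $\mathcal N_i$. As in [1], links have no delay. At time $t$, agent $i$ plays $x_i(t)\in\mathcal X\subset\mathbb R^n$ and observes a cost $f_{0i}(t,\cdot)$ and a constraint vector $f_i(t,\cdot)$ with components $f_{i,k}$. Write
$$
f_0=\sum_i f_{0i},\qquad g_i=\max\{0,\max_k f_{i,k}\},\qquad [a]^+=\max\{a,0\}.
$$

**Assumption 1.** The graph is connected and has diameter $D$.

**Assumption 2.** The set $\mathcal X$ is a convex body (compact, convex, with interior) of diameter at most 1 that contains the origin. Costs and constraint components are locally integrable in $t$, and convex and 1-Lipschitz in $x\in\mathbb R^n$.

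**Assumption 3.** For every $T$, the set $\mathcal X_T^\dagger=\{y\in\mathcal X: g_i(t,y)=0\text{ for all }i\text{ and }t\le T\}$ is nonempty.

**Assumption 4.** The speed limit $v$ is nondecreasing and locally Lipschitz, with $v(0)=1$.

The normalizations only fix an origin and units. A set without interior is treated in its affine hull, and a function $\phi$ given on $\mathcal X$ is extended by $\min_{y\in\mathcal X}\{\phi(y)+\|x-y\|\}$. Thus every instance of [1] is covered, and strict feasibility is not needed. A family of costs and constraints satisfying Assumptions 2 and 3 is an *environment*.

### A. Regret and Fit of an Agent

The global regret of agent $i$ and its fit for the constraints of agent $j$ are
$$
\mathcal R_T^i=\sup_{y\in\mathcal X_T^\dagger}\int_0^T\big[f_0(t,x_i(t))-f_0(t,y)\big]dt,\qquad
\mathcal F_{Tj}^i=\int_0^T g_j(t,x_i(t))\,dt .
$$
This fit dominates each component of the signed fit $\int_0^Tf_j(t,x_i(t))dt$ in [1, Definition 1], and also the saturated fit of [1].

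**Definition 1.** A *strategy* assigns to each environment a nonempty set of network trajectories. It is *admissible* if:

1. the trajectories are absolutely continuous, stay in $\mathcal X^N$, and satisfy $\|\dot x_i\|\le v$ almost everywhere;
2. whenever two environments agree on $[0,t)$, each trajectory for the first agrees on $[0,t]$ with a trajectory for the second.

The second condition is causality. We allow sets of trajectories because nonsmooth dynamics may have several solutions. All guarantees refer to every trajectory.

**Remark 1.** We do not rely on the bounds of [1]. In its arXiv version, the proof of Proposition 1 uses $(\int_0^Tr)^2\le\int_0^Tr^2$, which lacks a factor $T$. For a fixed consensus tolerance $\gamma>0$, the conclusions can fail. Take two agents, $\mathcal X=[-a,a]$ with $0<4a^2\le\min\{\gamma,1\}$, and
$$
f_{01}=-x/2,\qquad f_{02}=x,\qquad f_1=-1,\qquad f_2=x .
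$$
The state $x_1=a$, $x_2=-a$ with zero multipliers is an equilibrium of the dynamics in [1], and $\mathcal R_T^1=\mathcal F^1_{T2}=aT$. Our controllers therefore use no consensus tolerance.

## III. Distributed Online Controllers

Subgradient dynamics are read as differential inclusions, and we use the following existence theorem [12, §5]. Suppose that the right-hand side is locally bounded, measurable in time, and upper semicontinuous in the state, with nonempty compact convex values. Then solutions exist and can be continued while they remain in a compact subset of the open state domain.

### A. Normalized Saddle Point Controller

Consider the Lagrangian
$$
\mathcal L=\sum_i f_{0i}(t,x_i)+P,\qquad
P=\sum_i\lambda_i\,g_i(t,x_i)+\sum_{\{i,j\}\in\mathcal E}\mu_{ij}\|x_i-x_j\|,
$$
and let $(\mathcal L_{x_1},\dots,\mathcal L_{x_N})$ be a subgradient in $x$. Let $\Pi_{\mathcal X}[x,u]$ be the projection of $u$ on the tangent cone of $\mathcal X$ at $x$. From arbitrary initial actions in $\mathcal X$, the agents follow
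$$
\dot x_i=\Pi_{\mathcal X}\Big[x_i,-\frac{v(t)}{\Lambda_i}\mathcal L_{x_i}\Big],\qquad
\Lambda_i=1+\lambda_i+\sum_{j\in\mathcal N_i}\mu_{ij}, \tag{1}
$$
$$
\dot\lambda_i=\frac{v(t)}2\lambda_i\,g_i(t,x_i),\qquad
\dot\mu_{ij}=\frac{v(t)}2\mu_{ij}\|x_i-x_j\|, \tag{2}
$$
with $\lambda_i(0)=1$ and $\mu_{ij}(0)=2N$. Both ends of an edge can compute $\mu_{ij}=\mu_{ji}$, so only actions are exchanged. The division by $\Lambda_i$ enforces the speed limit.

### B. Centroid Controller

In fixed dimension it pays to remember past constraints. In the second controller all agents play a common action $x(t)$. They maintain a convex body $S$ that contains the feasible actions, and a function $W$ that is positive on $S$ and equals $\|y\|^2$ plus an affine function. Up to scale, $W(y)$ is the regret that can still be afforded against $y$. Define
$$
\Phi(W,S)=\int_SW^{-n-1}dy,\qquad z(W,S)=\frac{\int_Sy\,W^{-n-2}dy}{\int_SW^{-n-2}dy},
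$$
and set
$$
\delta(t)=\frac1{(1+t)^2},\qquad \epsilon=\frac1{10(n+1)},\qquad\eta=\frac{\epsilon}{24(n+2)^2}.
$$

Let $d_j(t)=g_j(t,x(t))-\delta(t)$. When $d_j(t)>0$, agent $j$ forms the *cut*
$$
H_j(t)=\{y:\ d_j(t)+b_j^\top(y-x(t))\le0\},\qquad b_j\in\partial g_j(t,x(t)).
$$
By convexity and $\|b_j\|\le1$,
$$
H_j(t)\supseteq\{y:g_j(t,y)\le\delta(t)\},\qquad \operatorname{dist}(x(t),H_j(t))\ge d_j(t). \tag{3}
$$

The controller starts with $t_0=0$, $S_0=\mathcal X$ and $W_0(y)=1+\|y\|^2$. Throughout round $k$, which occupies $[t_k,t_{k+1})$, the *target* is $z(t)=z(W_t,S_k)$ and
$$
\partial_tW_t(y)=\eta\,\zeta(t)^\top(y-z(t)),\qquad \zeta(t)\in\tfrac1N\partial f_0(t,x(t)). \tag{4}
$$
A round has three steps.

1. **Transfer.** This step is skipped in round 0, where $t_0'=0$. Let $z_k^-$ be the target just before $t_k$, let $\ell_k=\|z(t_k)-z_k^-\|$, and let $c_k$ be the centroid of $S_k$. While $\sigma=v(t_k)(t-t_k)/4$ runs through $[0,\ell_k]$, play
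$$
x=(1-s)\hat x+s\,c_k,\qquad \hat x=z_k^-+\frac{\sigma}{\ell_k}\big(z(t)-z_k^-\big),\qquad s=\min\{\sigma,\ell_k-\sigma\}. \tag{5}
$$
Call the final time $t_k'$. This path leads from the old target to the new one and bends toward the centroid.

2. **Tracking.** Play $x(t)=z(t)$ until the first time $t_{k+1}$ at which $\int_{t_k'}^{t}[d_j-\delta]^+$ reaches $2^{-k}$ for some agent $j$. Ties are broken by index. If no such time exists, the round never ends.

3. **Update.** That agent broadcasts one of its cuts that excludes $x(t_{k+1})$. In addition, each agent $j$ that formed cuts during the transfer broadcasts one whose *score* $\max\{d_j^3,d_js^2\}$ is at least half the supremum of its scores in that transfer. Intersect $S_k$ with these cuts to obtain $S_{k+1}$. Put $m_{k+1}=\min_{S_{k+1}}W$, and then replace $W$ by $W-\epsilon m_{k+1}$.

An excluding cut exists. Indeed, $d_j(t)>\delta(t)\ge\delta(t_{k+1})$ at times $t<t_{k+1}$ arbitrarily close to $t_{k+1}$, so (3) and the continuity of $x$ apply. Consequently $z_k^-\in S_{k-1}\setminus S_k$ and $\ell_k>0$.

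Equation (4) can be run between neighbors by the average tracking method of [10]. Agent $i$ keeps a copy $\chi_i\in\mathbb R^{n+1}$ of the affine part of $W$. It drives this copy by (4) with its own cost subgradient in place of $\zeta$, an input of norm at most $2\eta$. It also subtracts the $i$th block of a subgradient of $2N\eta\sum_{\mathcal E}\|\chi_i-\chi_j\|$. If $\bar\chi$ is the mean of the copies, then
$$
\frac{d}{dt}\,\frac12\sum_i\|\chi_i-\bar\chi\|^2\le2\eta\sum_i\|\chi_i-\bar\chi\|-2N\eta\sum_{\mathcal E}\|\chi_i-\chi_j\|\le0 .
$$
The copies therefore stay equal, and their mean obeys (4). Only the update step is relayed through the whole network, and it carries at most $N+1$ half-spaces.

## IV. Feasibility and Optimality of the Trajectories

Assumptions 1–4 hold throughout. We begin with an energy inequality for the saddle point controller. Let $C_0=N(1+2|\mathcal E|)$.

**Lemma 1.** *The controller (1)–(2) is admissible. For all $T$ and $y\in\mathcal X_T^\dagger$,*
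$$
\int_0^T\Big[\sum_i\big(f_{0i}(t,x_i)-f_{0i}(t,y)\big)+\frac12P\Big]dt\le C_0 .
$$

*Proof.* See Appendix A. ∎

The lemma limits the growth of the multipliers. Since they grow multiplicatively, it limits the violations that drive them much more strongly.

**Proposition 1 (Disagreement and local violation).** *Let $Q(T)=2\big(J_1(T)+1+\log(1+C_0)\big)$. Under (1)–(2), for all $i,j$,*
$$
\int_0^Tg_j(t,x_j)\,dt\le Q(T),\qquad \int_0^T\|x_i-x_j\|\,dt\le D\,Q(T).
$$

*Proof.* Let $\pi$ be any multiplier and $r$ its residual in (2), so that $\dot\pi=v\pi r/2$ and $\pi(0)\ge1$. The sum in Lemma 1 is at least $-N$. Hence
$$
\frac{\pi(t)-\pi(0)}{v(t)}\le\int_0^t\frac{\dot\pi}{v}\le\frac12\int_0^tP\le C_0+Nt\le C_0(1+t).
$$
It follows that
$$
\psi(t):=\log\big[(1+C_0)(1+t)v(t)\big]-\log\frac{\pi(t)}{\pi(0)}\ge0 .
$$
Integration by parts gives
$$
\int_0^T\frac{\dot\psi}{v}=\frac{\psi(T)}{v(T)}-\psi(0)+\int_0^T\frac{\psi\dot v}{v^2}\ge-\log(1+C_0).
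$$
The left side equals $J_1(T)+1-1/v(T)-\frac12\int_0^Tr$. Thus $\int_0^Tr\le Q(T)$. Apply this to $\lambda_j$, and to the edges of a shortest path from $i$ to $j$. ∎

For the centroid controller, the role of the energy is played by $\Phi$.

**Lemma 2.** *Let $S$ and $W$ be as in Section III-B. Put $m=\min_SW$, $\bar W=\max_SW$ and $z=z(W,S)$.*

*(a) $W(z)\le(n+1)m$, and $\Phi(W,S)\ge\operatorname{vol}(S)/(2^{n+1}\bar W^nm)$.*

*(b) $\|y-z\|^2\le2(n+2)W(y)$ for all $y\in S$.*

*(c) Along (4), $\Phi$ is constant and $\|\dot z\|\le2(n+2)^2\eta\le1/4$.*

*(d) If $S'\subset S$ is a convex body and $z\notin S'$, then $\Phi(W,S')\le(1-1/e)\,\Phi(W,S)$.*

*Proof.* See Appendix B. ∎

**Proposition 2 (Number and cost of transfers).** *The centroid controller is defined for all times and is admissible. With $\kappa=\log(4/3)/(3n+1)$,*
$$
2+t_k\ge e^{\kappa k},\qquad \int_{t_k}^{t_k'}\|x-z\|\,dt\le\frac{\epsilon}{\eta}\,m_k\qquad(k\ge1). \tag{6}
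$$

*Proof.* Take $y\in\mathcal X^\dagger_{t_k}$. By (3), $S_k$ contains $y+\delta(t_k)(\mathcal X-y)$. It is therefore a convex body of volume at least $\delta(t_k)^n\operatorname{vol}(\mathcal X)$. Also, $W_t\le2+t$ on $\mathcal X$.

Within a round, $\Phi$ is constant. By Lemma 2(a), $\min_{S_k}W_t$ stays away from zero on bounded time intervals. The coefficients of $W_t$ have bounded velocity, so solutions continue to the end of the round.

At the update that starts round $k$, write $W^-$ and $W^+$ for the old and new functions. On $S_k$ we have $W^+\ge(1-\epsilon)W^->0$. By Lemma 2(d), the update multiplies $\Phi$ by at most
$$
(1-1/e)(1-\epsilon)^{-n-1}\le\frac{1-1/e}{0.9}<\frac34 .
$$
Initially $\Phi\le\operatorname{vol}(\mathcal X)$, while in round $k$ we have $\Phi\ge\operatorname{vol}(\mathcal X)(2+t_k)^{-3n-1}$. This proves the first inequality in (6). In particular, rounds do not accumulate.

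Next let $z^+=z(t_k)$. Lemma 2(a) for $(W^+,S_k)$ gives
$$
W^-(z^+)\le(n+1)(1-\epsilon)m_k+\epsilon m_k\le(n+1)m_k .
$$
Lemma 2(b) for $(W^-,S_{k-1})$ then gives $\ell_k^2\le2(n+2)^2m_k$.

During the transfer, Lemma 2(c) gives $\|dz/d\sigma\|\le1$, so $\|z-z_k^-\|\le2\ell_k$. From (5), $\|d\hat x/d\sigma\|\le3$ and $\|dx/d\sigma\|\le4$. Thus $\|\dot x\|\le v(t_k)$. During tracking the speed is at most $1/4$. The path is continuous and its construction is causal, so the controller is admissible.

Finally, the transfer lasts at most $4\ell_k$, and $\|x-z\|\le s+2\ell_k\le3\ell_k$ throughout it. The integral in (6) is at most $12\ell_k^2\le24(n+2)^2m_k=\epsilon m_k/\eta$. ∎

Violations during transfers will be charged to the shrinking of the sets $S_k$. Write $h_S(u)=\max_{y\in S}u^\top y$ for the support function and $w_S(u)=h_S(u)+h_S(-u)$ for the width. For convex bodies $S'\subseteq S\subseteq\mathcal X$, define
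$$
\theta(S,S')=\max_{\|u\|=1}\frac{w_S(u)-w_{S'}(u)}{w_S(u)^{2/3}}\in[0,1].
$$
Below, $C_n$ denotes a constant that depends only on $n$ and may change between occurrences.

**Lemma 3.** *Every nested sequence of convex bodies $\mathcal X\supseteq S_0\supseteq S_1\supseteq\cdots$ satisfies*
$$
\sum_{k\ge1}\theta(S_{k-1},S_k)^{(n+1)/2}\le C_n .
$$

*Proof.* See Appendix C. ∎

We can now state the main guarantees. Neither controller needs to know $T$.

**Theorem 1 (Feasibility).** *For every environment, all agents $i,j$ and all $T\ge0$:*

*(i) The saddle point controller satisfies*
$$
\mathcal F_{Tj}^i\le2(D+1)\big(J_1(T)+1+\log(1+C_0)\big).
$$

*(ii) The centroid controller satisfies*
$$
\mathcal F_{Tj}^i\le\begin{cases}C_n,&n\le3,\\ C_n\big(1+J_{q_n}(T)\big),&n\ge4.\end{cases}
$$

*Proof.* Part (i) follows from $g_j(t,x_i)\le g_j(t,x_j)+\|x_i-x_j\|$ and Proposition 1.

For (ii), use $g_j\le2\delta+[d_j-\delta]^+$ during tracking and $g_j\le\delta+[d_j]^+$ during transfers. The $\delta$ terms contribute at most 2. The remaining tracking terms contribute at most $\sum_{k\ge0}2^{-k}=2$. The transfer of the round in progress at time $T$ contributes at most 4, since it lasts at most 4 and $g_j\le1$.

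Fix a round $k\ge1$ completed by time $T$, and put $\theta_k=\theta(S_{k-1},S_{k+1})$. We claim that
$$
\int_{t_k}^{t_k'}[d_j]^+dt\le\frac{16(n+2)^2\,\theta_k^2}{v(t_k)} . \tag{7}
$$
If agent $j$ formed no cut during the transfer, there is nothing to prove. Otherwise, consider the time of the transfer cut that it broadcast, and let $u$ be the outer unit normal of that cut. Since the cut contains $S_{k+1}$, (3) gives
$$
u^\top x\ge h_{S_{k+1}}(u)+d_j .
$$
Let $y\in S_k$ maximize $u^\top y$. Minkowski's inequality for the centroid of a convex body states that $u^\top(y-c_k)\ge w_{S_k}(u)/(n+1)$ [13]. The point $x+s(y-c_k)=(1-s)\hat x+sy$ lies in $S_{k-1}$. Put $w=w_{S_{k-1}}(u)\le1$ and $\Delta=w-w_{S_{k+1}}(u)$. Then
$$
\Delta\ge h_{S_{k-1}}(u)-h_{S_{k+1}}(u)\ge d_j+\frac{s\,(w-\Delta)}{n+1}.
$$
Hence $d_j\le\Delta\le\theta_k$ and $s\le(n+2)\Delta/w$. These give
$$
d_js^2\le(n+2)^2\Delta^3/w^2\le(n+2)^2\theta_k^3 .
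$$
The broadcast score is therefore at most $(n+2)^2\theta_k^3$. Every score of agent $j$ in this transfer is at most twice as large, and so at most $\Theta^3$, where $\Theta=(n+2)\theta_k$. Throughout the transfer, then,
$$
[d_j]^+\le\min\{\Theta,\Theta^3/s^2\}.
$$
The integral of this bound over $s\ge0$ is $2\Theta^2$. Each value of $s$ is visited at most twice, and $dt=4\,d\sigma/v(t_k)$. This proves (7).

Lemma 3, applied separately to the sets with even and odd indices, gives $\sum_k\theta_k^{(n+1)/2}\le C_n$. If $n\le3$, then $\theta_k^2\le\theta_k^{(n+1)/2}$, and summing (7) finishes the proof. If $n\ge4$, Hölder's inequality gives
$$
\sum_k\frac{\theta_k^2}{v(t_k)}\le C_n\Big(\sum_{k\ge1:\ t_k\le T}v(t_k)^{-q_n}\Big)^{1/q_n}.
$$
By (6), $\hat t_k:=e^{\kappa k}-2\le t_k$. Whenever $\hat t_{k-1}\ge0$, the monotonicity of $v$ yields
$$
v(t_k)^{-q_n}\le\frac1\kappa\int_{\hat t_{k-1}}^{\hat t_k}\frac{dt}{(1+t)v(t)^{q_n}} .
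$$
At most $1+1/\kappa$ indices have $\hat t_{k-1}<0$, and each contributes at most 1. The sum in parentheses is thus at most $C_n(1+J_{q_n}(T)^{q_n})$. ∎

**Theorem 2 (Optimality).** *For every environment, every agent $i$ and all $T\ge0$, the saddle point controller satisfies $\mathcal R_T^i\le C_0$, and the centroid controller satisfies $\mathcal R_T^i\le480N(n+2)^3$.*

*Proof.* Under (1)–(2), $\mu_{jl}\ge2N$ on every edge. Therefore
$$
f_0(t,x_i)-\sum_jf_{0j}(t,x_j)\le\sum_j\|x_i-x_j\|\le N\sum_{\{j,l\}\in\mathcal E}\|x_j-x_l\|\le\frac P2 ,
$$
and Lemma 1 gives the first claim.

For the second, fix $y\in\mathcal X_T^\dagger$. By (3), $y$ belongs to the set in use at time $T$. Hence
$$
0<W_T(y)=W_0(y)-\eta\int_0^T\zeta^\top(z-y)\,dt-\epsilon\sum_{k\ge1:\ t_k\le T}m_k .
$$
By convexity and (6),
$$
\frac1N\int_0^T\big[f_0(t,x)-f_0(t,y)\big]dt\le\int_0^T\zeta^\top(z-y)\,dt+\int_0^T\|x-z\|\,dt\le\frac{W_0(y)}\eta\le\frac2\eta .
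$$
Finally, $2/\eta=480(n+1)(n+2)^2$. ∎

For example, $v(t)=(1+\log(1+t))^2$ gives $J_1(T)\le1$. The saddle point controller then has regret, fit and accumulated disagreement bounded independently of $T$ and $n$.

## V. Worst-Case Environments

We now show that the growth rates in Theorem 1 cannot be improved. Fix an admissible strategy, possibly centralized, and constants $C>0$ and $0\le\alpha<1$ such that
$$
\mathcal R_t^1\le C(1+t)^\alpha\quad\text{for all }t\text{ and all environments}. \tag{8}
$$
The environment will draw agent 1 toward a point and then exclude that point. A violation of depth $h$ takes time of order $h/v$ to remove, so it adds a term of order $h^2/v$ to the fit.

**Lemma 4.** *For each $b\in(0,1]$ there is $A=A(C,\alpha,b)\ge4$ with the following property. Let $A^M\le T$. Suppose that points $p_1,\dots,p_{M+1}\in\mathcal X$, affine 1-Lipschitz functions $a_1,\dots,a_M$ and numbers $h_k\in[b4^{-k},1]$ satisfy*
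$$
a_k(p_k)=0,\qquad h_k\le a_k(p_l)\le4(l-k)^2h_k\quad(k<l\le M+1). \tag{9}
$$
*Then there are a strictly feasible environment, with one affine constraint per agent, and a trajectory of the strategy such that*
$$
\int_0^Tf_1(t,x_1(t))\,dt\ge\frac1{16}\sum_{k=1}^M\frac{h_k^2}{v(A^k)}-1 .
$$

*Proof.* Unless stated otherwise, costs are zero and constraints equal $-e^{-t}$. We build the environment and the trajectory phase by phase, as causality permits. On $[A^{k-1},A^k)$ use
$$
f_{01}=\frac{b\,4^{-k}}{h_k}\,[a_k]^+ .
$$
At the first time in $[A^{k-1},A^k-1]$ at which $a_k(x_1)\le h_k/4$, impose $f_1=\frac34h_k-a_k$ for a duration $h_k/(4v(A^k))$. By the speed limit, $a_k(x_1)\le h_k/2$ during this period. It therefore contributes at least $h_k^2/(16v(A^k))$. All other times together contribute at least $-1$. Every $p_l$ with $l>k$ satisfies the new constraint strictly, so $p_{M+1}$ is strictly feasible throughout.

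It remains to show that the required time exists. Suppose that it does not exist in phase $k$. Then $p_k$ is feasible up to time $A^k-1$. Since costs are nonnegative, the regret against $p_k$ at that time is at least
$$
\frac{b4^{-k}}4\big(A^k-1-A^{k-1}\big)-\sum_{j<k}4b(k-j)^2\Big(\frac A4\Big)^j
\ge b\Big(\frac A4\Big)^k\Big[\frac18-4\sum_{l\ge1}l^2\Big(\frac4A\Big)^l\Big].
$$
Choose $A$ so large that the bracket is at least $1/16$ and $A^{1-\alpha}/4>\max\{1,16C/b\}$. The regret then exceeds $CA^{\alpha k}$, contradicting (8). ∎

**Theorem 3 (Lower bounds).** *Let an admissible strategy satisfy (8), and let $T\ge1$. In each case below there are a strictly feasible environment and a trajectory with*
$$
\mathcal F^1_{T1}\ge\int_0^Tf_1(t,x_1(t))\,dt\ge c\,J_q(T)-2 .
$$

*(i) $\mathcal X$ is the centered ball of diameter 1, $n\ge1+\log T$ and $q=1$. Here $c>0$ depends only on $C$ and $\alpha$.*

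*(ii) $\mathcal X$ is arbitrary, $n\ge4$ and $q=q_n$. Here $c>0$ depends only on $C$, $\alpha$ and $\mathcal X$.*

*Proof.* In each case, $b$ is specified below independently of $T$ and $v$. Take $A$ from Lemma 4 and put $M=\lfloor\log_AT\rfloor$. Let $\nu_k=1/v(A^k)$ for $1\le k\le M$. Splitting the integral at the powers of $A$ gives $J_q(T)^q\le(2+\|\nu\|_q^q)\log A$, and so
$$
\|\nu\|_q\ge\frac{J_q(T)}{\log A}-2 .
$$
It suffices to satisfy (9) with $\sum_kh_k^2\nu_k\ge c'\|\nu\|_q$ for a constant $c'\in(0,1]$. We may assume $M\ge1$.

For (i), take $b=1$ and $h_k=1/2$. Let $p_k$ be half the $k$th unit vector, and let $a_k(x)=\frac12-2p_k^\top x$. Then (9) holds and $c'=1/4$.

For (ii), put $p=(n+1)/2$ and $\bar h_k=(\nu_k/\|\nu\|_q)^{q/p}$. Since $2q/p+1=q$,
$$
\sum_k\bar h_k^{\,p}=1,\qquad\sum_k\bar h_k^2\nu_k=\|\nu\|_q .
$$
Let $\rho_k$ be the largest integer power of 2 with $\rho_k^2\le\max\{\bar h_k/4,4^{-k}\}$, and set $\rho_{M+1}=\rho_M$. This sequence is nonincreasing, and for $k\le M$,
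$$
\max\{\bar h_k/16,\,4^{-k}\}\le\rho_k^2\le\tfrac14,\qquad\sum_{k\le M}\rho_k^{n+1}\le4^{-p}+\sum_{k\ge1}4^{-kp}\le\tfrac12 .
$$

We place the points on a slowly rising paraboloid. Each grid $\{0,\rho_k,\dots,1-\rho_k\}^{n-1}$ has a Hamiltonian cycle with steps of length $\rho_k$. Indeed, listing the last $n-2$ coordinates in snake order exhibits a spanning rectangular grid with even side lengths. Fix one cycle for each distinct grid.

Start from $\xi_1=0$ and $\beta_1=0$. Let $\xi_{k+1}$ be the successor of $\xi_k$ on the cycle of mesh $\rho_k$, which makes sense because the grids are nested. Let
$$
\beta_{k+1}=\beta_k+\rho_k^{n+1}+2(\rho_k^2-\rho_{k+1}^2)\in[0,1].
$$
Define
$$
\tilde p_k=(\xi_k,\|\xi_k\|^2+\beta_k),\qquad
\tilde a_k(\xi,r)=r-2\xi_k^\top\xi+\|\xi_k\|^2-\beta_k .
$$
Then $\tilde a_k(\tilde p_l)=\|\xi_l-\xi_k\|^2+\beta_l-\beta_k$. This vanishes for $l=k$. For $l>k$ it is at most
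$$
\big[(l-k)^2+(l-k)+2\big]\rho_k^2\le4(l-k)^2\rho_k^2 .
$$
It is also at least $\rho_k^2$, as three cases show.

- If $\rho_l<\rho_k$, then $\beta_l-\beta_k\ge2(\rho_k^2-\rho_l^2)\ge\rho_k^2$.
- If $\rho_l=\rho_k$ and $\xi_l\ne\xi_k$, then $\|\xi_l-\xi_k\|\ge\rho_k$.
- If $\rho_l=\rho_k$ and $\xi_l=\xi_k$, a full cycle has been completed. Then $l-k\ge\rho_k^{1-n}$, and so $\beta_l-\beta_k\ge\rho_k^2$.

The points lie in $[0,1]^{n-1}\times[0,n]$, and the $\tilde a_k$ are $2\sqrt n$-Lipschitz. Map this box into $\mathcal X$ by a fixed similarity. Multiply the transported functions by a constant $b=b(\mathcal X)\le1$ that makes them 1-Lipschitz. Then (9) holds with $h_k=b\rho_k^2$, and $\sum_kh_k^2\nu_k\ge b^2\|\nu\|_q/256$. ∎

Together, the three theorems decide when both performance measures can be bounded.

**Corollary 1.** *For a given $\mathcal X$, an admissible strategy with regret and fit bounded uniformly over horizons and environments exists if and only if*
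$$
n\le3\qquad\text{or}\qquad n\ge4\ \text{ and }\ \int_1^\infty\frac{dt}{t\,v(t)^{(n+1)/(n-3)}}<\infty .
$$
*The bounds can also be made uniform over $n$ and $\mathcal X$ if and only if $\int_1^\infty dt/(t\,v(t))<\infty$.*

*Proof.* Sufficiency follows from Theorems 1 and 2. Necessity follows from Theorem 3 with $\alpha=0$ and $T\to\infty$. ∎

## VI. Conclusion

Every agent in a network can have constant global regret, and the smallest compatible order of fit is determined by the speed limit and the dimension. At constant speed, bounded fit is possible exactly in dimensions one, two and three. In every dimension, polylogarithmic speed is enough, and neighbors need only exchange actions. We have not optimized the dependence of the constants on the network or the dimension. It remains open whether a controller as simple as (1)–(2) attains the fixed-dimension rates.

## Appendix

### A. Proof of Lemma 1

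Put $u_i=-v\mathcal L_{x_i}/\Lambda_i$. Since $\|\mathcal L_{x_i}\|\le\Lambda_i$, we have $\|u_i\|\le v$. Projection on a convex cone does not increase norms, so the speed limit holds.

To construct or continue a solution, replace (1) by $\dot x_i\in u_i-v\,\partial\operatorname{dist}(x_i,\mathcal X)$. The existence theorem applies to this system. The distance to $\mathcal X$ cannot increase outside $\mathcal X$, so $x_i$ stays in $\mathcal X$. At almost every time, both $\dot x_i$ and $-\dot x_i$ are then tangent to $\mathcal X$, while $u_i-\dot x_i$ is normal. Hence $\dot x_i=\Pi_{\mathcal X}[x_i,u_i]$. The residuals in (2) lie in $[0,1]$, so the multipliers are nondecreasing and finite at finite times. This proves admissibility.

Now consider the energy
$$
V=\sum_i\frac{\Lambda_i}{2v}\|x_i-y\|^2 .
$$
Normality of $u_i-\dot x_i$ gives $(x_i-y)^\top\dot x_i\le(x_i-y)^\top u_i$. Moreover, $\dot v\ge0$, $\|x_i-y\|\le1$, $\dot\Lambda_i\ge0$, and
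$$
\sum_i\dot\Lambda_i=\sum_i\dot\lambda_i+2\sum_{\mathcal E}\dot\mu_{ij}\le vP .
$$
The Lagrangian is convex in $x$, and $P$ vanishes at $(y,\dots,y)$. Therefore
$$
\dot V\le-\sum_i\mathcal L_{x_i}^\top(x_i-y)+\frac P2\le-\sum_i\big(f_{0i}(t,x_i)-f_{0i}(t,y)\big)-\frac P2 .
$$
Integrate, and use $V(T)\ge0$ and $V(0)\le\frac12\sum_i\Lambda_i(0)=C_0$. ∎

### B. Proof of Lemma 2

Let $\mathbb E$ denote expectation under the density on $S$ proportional to $W^{-n-2}$, so that $z=\mathbb Ey$.

(a) Contract $S$ by a factor $\tau\in(0,1]$ toward a minimizer of $W$. By convexity,
$$
\Phi\ge\varphi(\tau):=\tau^n\int_S\big((1-\tau)m+\tau W\big)^{-n-1}dy,
$$
with equality at $\tau=1$. Hence
$$
0\le\varphi'(1)=-\Phi+(n+1)m\int_SW^{-n-2}dy .
$$
This says that $\mathbb EW\le(n+1)m$, and $W(z)\le\mathbb EW$ by Jensen's inequality. For the bound on $\Phi$, take $\tau=m/\bar W$, so that $(1-\tau)m+\tau W\le2m$.

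(b) The quadratic part of $W$ is $\|y\|^2$, and $W>0$ on $S$. Thus
$$
\tfrac12\|y-z\|^2=W(y)+W(z)-2W\big(\tfrac{y+z}2\big)\le W(y)+(n+1)m\le(n+2)W(y).
$$

(c) Differentiating under the integral sign gives
$$
\dot\Phi=-(n+1)\eta\,\zeta^\top\!\int_S(y-z)W^{-n-2}dy=0,\qquad
\dot z=-(n+2)\eta\,\mathbb E\Big[\frac{(y-z)(y-z)^\top}{W}\Big]\zeta .
$$
The speed bound follows from (b) and $\|\zeta\|\le1$.

(d) We use Grünbaum's inequality in its log-concave form: every half-space containing the centroid of a log-concave probability density has probability at least $1/e$ [14, Lemma 5.12].

On the cone $\{(ry,r):y\in S,\ r>0\}\subset\mathbb R^{n+1}$, consider the function $e^{-rW(y)}$. It is log-concave because the perspective of a convex function is convex. The volume element is $r^n\,dr\,dy$. Integrating in $r$, the part of the cone over a measurable set $U\subseteq S$ has mass $n!\int_UW^{-n-1}dy$. The first moment of the whole cone is $(n+1)!\int_S(y,1)W^{-n-2}dy$. Its centroid is therefore a positive multiple of $(z,1)$.

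Choose a closed half-space that contains $z$ and misses $S'$. It lifts to a half-space through the origin of $\mathbb R^{n+1}$ that contains this centroid. It thus carries at least a fraction $1/e$ of $\Phi(W,S)$. ∎

### C. Proof of Lemma 3

Put $p=(n+1)/2$. Let $u_k$ attain $\theta(S_{k-1},S_k)$, and write $w_k=w_{S_{k-1}}(u_k)$ and $\Delta_k=w_k-w_{S_k}(u_k)$. Fix $\rho=2^{-l}$ with $l\ge0$ an integer, and let $I_l=\{k:\rho/2<w_k\le\rho\}$.

Let $B$ be the unit ball and $K_k=S_k-S_k+\rho B$. These bodies are symmetric and nested. They satisfy $\rho B\subseteq K_k\subseteq2B$, and $h_{K_k}=w_{S_k}+\rho$ on unit vectors. Group the indices $k$ by the value of $\lfloor\log_2\operatorname{vol}K_{k-1}\rfloor$. There are at most $n(l+1)+1$ groups.

Fix a group and let $K$ be the largest of its bodies $K_{k-1}$. By John's theorem for symmetric bodies [13], there is a centered ellipsoid $E$ with $n^{-1/2}E\subseteq K\subseteq E$. For each $k$ in the group,
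$$
\operatorname{vol}K_{k-1}\ge\tfrac12n^{-n/2}\operatorname{vol}E .
$$
On the other hand, $K_{k-1}$ lies in the part of $E$ where $|u_k^\top y|\le h_{K_{k-1}}(u_k)$. Mapping $E$ linearly to $B$ shows that this part has relative volume at most $C_nh_{K_{k-1}}(u_k)/h_E(u_k)$. If also $k\in I_l$, then $h_{K_{k-1}}(u_k)\le2\rho$, and we conclude that
$$
h_E(u_k)\le C_n\rho. \tag{10}
$$

Let $y_k\in K_{k-1}$ maximize $u_k^\top y$. The cap
$$
\{y\in y_k+E:\ u_k^\top y>h_{K_k}(u_k)+h_E(u_k)\}
$$
lies in $(K_{k-1}+E)\setminus(K_k+E)$. Within the group, these caps are therefore disjoint subsets of $2E$.

After mapping $E$ to $B$, the $k$th cap has height $a=\Delta_k/h_E(u_k)\le1$. Its closure contains a cone of height $a$ and base radius $\sqrt a$, so its volume relative to $E$ is at least $a^p/C_n$. By (10), the sum of $(\Delta_k/\rho)^p$ over the indices of $I_l$ in this group is at most $C_n$.

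For $k\in I_l$ we have $\theta(S_{k-1},S_k)\le2\rho^{1/3}\Delta_k/\rho$. Summing over the groups and then over $l$ gives
$$
\sum_k\theta(S_{k-1},S_k)^p\le C_n\sum_{l\ge0}(l+1)\,2^{-lp/3},
$$
which is finite and depends only on $n$. ∎
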